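\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Minimax Training Requirements for Polarization Radar Detection in Kronecker-Structured Compound Gaussian Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many training snapshots a radar needs when the clutter is compound Gaussian with unknown textures and its covariance matrix (CM) is a Kronecker product of arbitrary positive-definite factors of sizes $p\le q$. We first show that, in every dimension, two snapshots determine the shape of the smaller factor within a constant in the matrix order. The maximum likelihood estimator from two snapshots typically does not exist. The new estimator is a finite recursion that enlarges the estimated block while halving its logarithmic error. With it we solve three minimax problems, up to constants independent of $p$, $q$ and the number $L$ of training snapshots. The CM can be estimated if and only if $L\ge\max(2,q/p)$, and the best relative condition number is then of order $Lp/(Lp-q+1)$. For $L\ge2$, the best mean normalized output signal-to-clutter ratio is of order $(Lp-q+2)_+/(Lp+1)$. Detection is possible if and only if $(L+1)p>q$, and it requires a signal-to-clutter ratio of order $(L+1)p/((L+1)p-q)$. The last two laws are also obtained with asymptotically exact constants. The detector has an exactly constant false alarm rate, and one training snapshot suffices whenever $q<2p$.
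\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} radars learn the clutter covariance matrix (CM) from range cells near the cell under test (CUT). For Gaussian data of dimension $N$, the cost of this learning is given by the rule of Reed, Mallett and Brennan (RMB) \cite{RMB}. With $L$ training snapshots, the adaptive filter retains on average a fraction $(L-N+2)/(L+1)$ of the optimal output signal-to-clutter ratio (SCR). Over the sea, few cells share the same CM and the power varies from cell to cell. The latter effect is described by the compound Gaussian model \cite{Ollila}.

For polarization radar, the CM is modeled as the Kronecker product of a space-time factor and a polarization factor \cite{Wang}. This structure is exploited by the Kronecker maximum likelihood estimator (KMLE) \cite{Wiesel,Wang}. Xie \emph{et al.} \cite{Xie} observed that the KMLE degrades when snapshots are scarce, and proposed a robust shrinkage Kronecker estimator (RSKE). They gave a sufficient condition for its existence, rules for its shrinkage factors, and experimental evidence of better detection. The question behind their work remained open: how little training does this model require, and what is lost with a given amount of it?

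The available theory mostly concerns maximum likelihood. Let $p\le q$ be the sizes of the factors. Existence and uniqueness were studied in \cite{ST,DKH} and settled for Gaussian data by Derksen and Makam \cite{DM}: apart from arithmetic exceptions, the likelihood is unbounded when $L<p/q+q/p$. Error bounds that hold for all CMs were obtained by Franks \emph{et al.} \cite{FORW} when $L$ exceeds $q/p$ by logarithmic factors. He and Cheng \cite{HC} reduced the requirement to $L\ge Cq/p$ for a sufficiently large constant $C$. Both works assume real Gaussian data, and neither treats detection. For low-rank Kronecker clutter, large-$L$ approximations of the SCR loss appear in \cite{GZH}.

\subsection{Contributions}
We work in the model of \cite{Xie}, with no restriction on the conditioning of the factors or on the textures.
\begin{enumerate}
\item We construct a two-snapshot Kronecker estimator (TSKE) whose error is bounded independently of the dimension. Thus the threshold for maximum likelihood is not the threshold for estimation.
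\item We find the exact training thresholds for CM estimation and for detection. We also find the minimax errors of estimation, filtering and detection up to constants, all the way down to these thresholds. The converses hold for all procedures.
\item We prove a Kronecker version of the RMB rule with the asymptotically exact constant, and its counterpart for detection. Each procedure has the same order of complexity as one RSKE iteration.
\item We extend the finite-sample laws to three or more factors, where detection may need no training data at all.
\end{enumerate}

Several ingredients are classical. Triangular equivariance and reweighted Cholesky factors are due to James and Stein \cite{JS}. One of our two maps is the flip-flop update \cite{Dut}. The other passes to a null space, as does the castling transform used for existence questions in \cite{DMW}. Discarding columns to estimate one factor is an idea of \cite{FORW}, and our test is a weighted version of Kelly's \cite{Kelly}. The main new idea is the error-halving recursion of Section II-D.

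\subsection{Organization}
Section II presents the model and the TSKE. Section III gives the minimax laws, and Section IV concludes. The proofs are in the appendices.

\section{Two-Snapshot Kronecker Estimator (TSKE)}

We write $X[a,b]$ for the leading $a\times b$ block of $X$, and $X[a]=X[a,a]$. For $X\succ0$, the eigenvalues are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ and the condition number is $\kappa(X)$. A \emph{Gaussian matrix} has independent $\mathcal{CN}(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line. A family of random variables is \emph{tight} if it is bounded in probability uniformly in all dimensions and sample sizes. Rank statements hold almost surely.

\subsection{Signal Model}
Let $N_p$ be the number of polarization channels and $N_{st}$ the space-time dimension. Put $p=\min(N_p,N_{st})$ and $q=\max(N_p,N_{st})$, and assume $q\ge2$. Arranged as $p\times q$ matrices, the CUT and the training snapshots are
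\begin{equation}\label{model}
\begin{split}
Y_0&=\alpha\, s_As_B^T+\sqrt{\tau_0}\,T_AG_0T_B^H,\\
Y_l&=\sqrt{\tau_l}\,T_AG_lT_B^H,\qquad l=1,\dots,L.
\end{split}
\end{equation}
The $G_l$ are independent Gaussian matrices. The textures $\tau_l>0$ are unknown, and $T_A,T_B$ are the lower Cholesky factors of unknown matrices $A,B\succ0$. The CM is $R=B^T\otimes A$, the known steering vector is $s=s_B\otimes s_A\neq0$, and the SCR is
\[
\gamma=|\alpha|^2s^HR^{-1}s/\tau_0 .
\]
As in the model of \cite{Xie}, thermal noise is neglected. A known change of coordinates on each side preserves the model, so we take $s_A=e_p$ and $s_B=e_q$, the last coordinate vectors.

The scale of $R$ is not identifiable. We measure the error of an estimate by
\[
\kappa(\widehat R,R)=\kappa(R^{-1/2}\widehat RR^{-1/2}).
\]
Thus $\kappa(\widehat R,R)\le t$ means that a multiple of $\widehat R$ lies between $R$ and $tR$.

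Since the Cholesky factors are triangular, leading blocks follow the same model:
\begin{equation}\label{block}
Y_l[a,b]=\sqrt{\tau_l}\,T_A[a]\,G_l[a,b]\,T_B[b]^H .
\end{equation}
An estimate $\Omega$ of $A[a]^{-1}$ is called a \emph{row precision}, and its \emph{whitened form} is $T_A[a]^H\Omega T_A[a]$. Column precisions are defined in the same way from $B$. An estimate is \emph{equivariant} if its whitened form equals, up to a positive scalar, the same estimate computed from the $G_l$. The distribution of its error then does not depend on $A$, $B$ or the textures.

\subsection{Limits of Maximum Likelihood and Shrinkage}
Let $L=2$ and $p<q$. By \cite[Theorem 1.2]{DM}, the Gaussian likelihood is unbounded unless $q-p$ divides $p$. By Jensen's inequality, the KMLE cost is at most the Gaussian cost minimized over scale, up to an additive constant. Hence the KMLE fails to exist in these cases as well.

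For $p=q\ge2$, no estimator from two snapshots can commute with all changes of row and column coordinates. Indeed, with $M=Y_2Y_1^{-1}$, the map $Y\mapsto MY(Y_1^{-1}M^{-1}Y_1)$ fixes both snapshots. Such an estimator would satisfy $M\widehat AM^H\propto\widehat A$, which forces all eigenvalues of $M$ to have equal modulus. This is why we use only triangular equivariance.

Shrinkage toward the identity can restore existence, but not uniform accuracy. The RSKE equation with a fixed factor $\rho_{st}>1/N_{st}$ implies $\widehat R_{st}\succeq\rho_{st}I$ and $\mathrm{Tr}(\widehat R_{st}^{-1})=N_{st}$. The ratio of the two smallest eigenvalues of $\widehat R_{st}$ is therefore bounded whatever the data. The true ratio is arbitrary, so the worst-case error is infinite.

\subsection{Two Elementary Maps}
Let $\Omega$ be a row precision of size $a$. For $b\le2a$, define
\begin{equation}\label{T}
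S=\sum_{l=1}^2Y_l[a,b]^H\,\Omega\,Y_l[a,b],\qquad \cT_b(\Omega)=S^{-1}.
\end{equation}
For $a<b<2a$, the matrix $\big[\,Y_1[2b-a,b]\ \ Y_2[2b-a,b]\,\big]$ has a null space of dimension $a$. Split a basis matrix of this space into its upper and lower halves $N_1,N_2\in\mathbb C^{b\times a}$, and define
\begin{equation}\label{D}
M=\sum_{l=1}^2N_l^HSN_l,\qquad \cD_b(\Omega)=\sum_{l=1}^2N_lM^{-1}N_l^H .
\end{equation}
The matrix $\cD_b(\Omega)$ does not depend on the basis. Both maps return a column precision of size $b$. Applied with $(Y_1^H,Y_2^H)$ in place of $(Y_1,Y_2)$, they turn column precisions into row precisions and are denoted by $\cT'_b$ and $\cD'_b$.

We also use the geometric mean
\[
X\#Z=X^{1/2}(X^{-1/2}ZX^{-1/2})^{1/2}X^{1/2}.
\]
It commutes with congruences, and it is increasing and homogeneous of degree $1/2$ in each argument \cite[Ch.~4]{Bhatia}. Consequently,
\begin{equation}\label{gm}
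\kappa(X\#Z)^2\le\kappa(X)\kappa(Z).
\end{equation}

\subsection{The Recursion and Its Accuracy}
The TSKE is built from the two operations below. When an operation starts from a row precision of size $a$, it uses the pair $(Y_1,w_aY_2)$ throughout, where
\[
w_a=\big|\det Y_1[a]/\det Y_2[a]\big|^{1/a}.
\]
This removes the ratio of the two textures.

\emph{Growth with caps $(a',b')$.} Apply $\cT$ and $\cT'$ alternately. Each application changes the size from $x$ to $\lceil3x/2\rceil$, truncated at $a'$ for rows and at $b'$ for columns. Stop at a row precision of size $a'$.

\emph{Tripling.} From a row precision $\Omega_u$ of size $9u$, compute
\begin{equation}\label{rec}
\Omega_{3u}=\cT'_{27u}\big(\cD_{17u}(\Omega_u)\big)\ \#\ \cD'_{27u}\big(\cT_{14u}(\Omega_u)\big).
\end{equation}

Let $p\ge2$ and $m=\lfloor3p/4\rfloor$. If $m<14$, grow the $1\times1$ matrix $1$ with caps $(p,m)$. Otherwise, proceed as follows:
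\begin{enumerate}
\item Grow the matrix $1$ with caps $(9,14)$ to obtain $\Omega_1$.
\item Apply (\ref{rec}) until $\Omega_u$ is reached, where $u$ is the largest power of $3$ with $14u\le m$.
\item Grow $\Omega_u$ with caps $(p,m)$.
\end{enumerate}
The TSKE $\widehat A$ is the inverse of the final matrix. Each growth takes a bounded number of steps, since $\lceil3m/2\rceil\ge p$ and, in step 3), $p<57u$. The total cost is $\mathcal O(p^3)$.

\begin{theorem}\label{P1}
The TSKE is equivariant and uses only $Y_1[p,m]$ and $Y_2[p,m]$. For all $p\ge2$, all $A,B\succ0$ and all textures,
\[
\E\big(\log\kappa(\widehat A,A)-C\big)_+\le Cp^{-1/2}.
\]
\end{theorem}

\textit{Proof}: See Appendix \ref{A1}.

\begin{remark}
For $p=q$, the TSKE applies to both factors. Two snapshots then give $\kappa(\widehat R,R)\le C$ with probability $1-\mathcal O(p^{-1/2})$, for a CM of size $p^2\times p^2$.
\end{remark}

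\begin{remark}
Let $\lambda_i$ be the eigenvalues of the whitened $\Omega_u$. Up to tight factors, the two branches of (\ref{rec}) have errors at most $\lambda_1/\lambda_{4u}$ and $\lambda_{4u}/\lambda_{9u}$. Neither branch need improve on $\Omega_u$. However, the product of the two bounds is the old error, and (\ref{gm}) takes its square root.
\end{remark}

\section{Minimax Training Requirements}

\subsection{Whitening the Smaller Factor and the Textures}
We process $n$ snapshots, where $n=L$ for estimation and filtering, and $n=L+1$ for detection. They are relabeled $1,\dots,n$. Put $K=np$ and stack them into the $K\times q$ matrix
\begin{equation}\label{stack}
X=[X_-\ \ x]=\bar T\,[\,G\ \ g+\theta e\,]\,T_B^H .
\end{equation}
Here $x$ is the last column, $\bar T=\mathrm{diag}_l(\sqrt{\tau_l}\,T_A)$, and $[G\ \ g]$ is Gaussian. For detection, the coordinate vector $e$ marks the last row of the CUT and $|\theta|^2=\gamma$. Otherwise $\theta=0$. The block $X_-$ never contains the target.

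\begin{theorem}\label{P2}
Let $2\le n\le q^2$. From $X_-$ one can compute a weight $W=\mathrm{diag}_l(\widehat A^{-1}/\widehat\tau_l)$ such that $\widetilde W=\bar T^HW\bar T$ is, up to a scalar, a function of $G$ alone. The variable $\kappa_0=\kappa(\widetilde W)$ is tight. It tends to $1$ in probability as $n\to\infty$, uniformly in $p$ and $q$.
\end{theorem}

\textit{Proof}: See Appendix \ref{A2}, which gives $W$ explicitly.

If $n>q^2$, our procedures keep only $q^2$ snapshots, including the CUT in the case of detection. Each procedure below costs $\mathcal O(npq^2)$ operations.

\subsection{SCR Loss}
A filter $w$ computed from the training data has the normalized output SCR
\[
\eta(w)=\frac{|w^Hs|^2}{(w^HRw)(s^HR^{-1}s)} .
\]
Let $\eta^\star$ be the supremum over all filters of $\inf_{A,B,\tau}\E\,\eta(w)$.

\begin{theorem}\label{P3}
Let $\bar\eta=(Lp-q+2)_+/(Lp+1)$. For all $L\ge2$,
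\[
c\,\bar\eta\le\eta^\star\le\bar\eta .
\]
Moreover, $\eta^\star\ge(1-\epsilon_L)\bar\eta$, where $\epsilon_L$ does not depend on $p,q$ and tends to $0$ as $L\to\infty$.
\end{theorem}

\textit{Proof}: See Appendix \ref{A3}.

The bound $c\bar\eta$ is attained by the filter whose output on a snapshot $Y$ is
\begin{equation}\label{filter}
e_p^H\widehat A^{-1}Yv,\qquad v=\begin{bmatrix}-(X_-^HWX_-)^{-1}X_-^HWx\\1\end{bmatrix}.
\end{equation}

\begin{remark}
For three polarization channels and large $N_{st}$, a mean loss of $3$ dB requires $L\sim2N_{st}/3$ snapshots, against $6N_{st}$ without the Kronecker structure. No choice of shrinkage can lower this requirement uniformly over the model.
\end{remark}

\subsection{CM Estimation Accuracy}
Fix $\delta\in(0,1)$. Let $\kappa^\star$ be the infimum of those $t$ for which some estimator satisfies $\Pb\{\kappa(\widehat R,R)>t\}\le\delta$ for all $A$, $B$ and textures. The infimum of the empty set is $\infty$.

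\begin{theorem}\label{P4}
$\kappa^\star$ is finite if and only if $L\ge2$ and $Lp\ge q$. In that case,
\[
\frac{1-\delta}{2}\,\frac{Lp}{Lp-q+1}\le\kappa^\star\le C_\delta\,\frac{Lp}{Lp-q+1},
\]
where $C_\delta$ depends only on $\delta$.
\end{theorem}

\textit{Proof}: See Appendix \ref{A4}.

The upper bound is attained by $\widehat R=\cJ(X^HWX)^T\otimes\widehat A$. Here, if $f_1,\dots,f_q$ are the columns of the lower Cholesky factor of $S$,
\begin{equation}\label{J}
\cJ(S)=\sum_{i=1}^q(K-i+1)^{-3/2}f_if_i^H .
\end{equation}

\subsection{Target Detection}
Fix $0<P_{fa}<P_d<1$. Consider tests whose false alarm probability is at most $P_{fa}$ for all $A$, $B$ and textures. Let $\gamma^\star$ be the infimum of those $\gamma$ for which one such test has detection probability at least $P_d$ at all parameter values with SCR at least $\gamma$. For $z\sim\mathcal{CN}(0,1)$, put
\[
\psi(a,t)=\Pb\{|\sqrt t+z|^2>-\log a\}.
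\]
Define $\gamma_0$ by $\psi(P_{fa},\gamma_0)=P_d$. This is the SCR needed when the CM and the textures are known.

\begin{theorem}\label{P5}
Let $K=(L+1)p$. Then $\gamma^\star$ is finite if and only if $K>q$, that is, $L\ge\lfloor q/p\rfloor$. In that case,
\[
(P_d-P_{fa})^2\frac{K}{K-q}\le\gamma^\star\le C'\frac{K}{K-q},
\]
where $C'$ depends only on $P_{fa}$ and $P_d$. If $L$, $q$ and $K-q$ tend to infinity, then
\[
\gamma^\star=(1+o(1))\,\gamma_0\,\frac{K}{K-q}.
\]
Both upper bounds are attained by a test whose false alarm probability is the same for all $A$, $B$ and textures.
\end{theorem}

\textit{Proof}: See Appendix \ref{A5}.

With $W_\perp=W-WX_-(X_-^HWX_-)^{-1}X_-^HW$, the test statistic is
\begin{equation}\label{test}
\Lambda=\frac{(K-q)\,|e^HW_\perp x|^2}{(e^HW_\perp e)(x^HW_\perp x)-|e^HW_\perp x|^2}.
\end{equation}

\begin{remark}
In Proposition \ref{P5} the CUT counts as one more training snapshot. For $q\le1.9p$, a single training snapshot gives detection within a bounded number of decibels of $\gamma_0$, in every dimension. By Proposition \ref{P4}, the CM cannot be estimated from that snapshot alone.
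\end{remark}

\subsection{More Than Two Factors}
If the space-time factor is itself separable, the CM has three factors. In general, let $R=R_1\otimes\cdots\otimes R_\nu$ have size $N$, and let $s$ be a corresponding Kronecker product of vectors.

\begin{theorem}\label{P6}
Suppose that $\nu\ge3$, that all factors have size at least $2$, and that the largest has size $q\ge3$. Put $p=N/q$, which may now exceed $q$. The finiteness criteria and the two-sided finite-sample bounds of Propositions \ref{P3}--\ref{P5} remain valid, with $L\ge2$ replaced by $L\ge1$ and with constants that also depend on $\nu$. In particular, detection with no training data is possible if and only if $N>q^2$.
\end{theorem}

\textit{Proof}: See Appendix \ref{A6}.

\section{Conclusions}
In Kronecker-structured compound Gaussian clutter, each snapshot is worth $\min(N_p,N_{st})$ ordinary training vectors for the larger factor, and in detection so is the CUT. Once two snapshots are available, ignorance of the smaller factor and of the textures costs at most a constant. For filtering and detection in large systems, this cost vanishes as $L$ grows. Our constants for small $L$ are not optimized, and we make no claim about numerical performance. The exact minimax constants at fixed $L$ and the effect of thermal noise remain to be determined.

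\appendices

\section{Proof of Proposition \ref{P1}}\label{A1}

\subsection{Reduction and Gaussian Bounds}
The pair $(Y_1,w_aY_2)$ equals $\sqrt{\tau_1}\,T_A(G_1,\widetilde w_aG_2)T_B^H$, where $\widetilde w_a$ is $w_a$ computed from the $G_l$. By (\ref{block}), a null space basis in (\ref{D}) is obtained from one for $(G_1,\widetilde w_aG_2)$ by multiplying each half by $T_B[b]^{-H}$. Substitution shows that (\ref{T}) and (\ref{D}) preserve equivariance, as does $\#$. We may therefore assume $Y_l=G_l$.

The first branch of (\ref{rec}) reads $27u$ rows and $17u$ columns. The second reads $27u$ rows and $40u$ columns. By induction,
\begin{equation}\label{meas}
\Omega_u\text{ depends only on }G_1[9u,14u]\text{ and }G_2[9u,14u].
\end{equation}
This also proves the claim about the data used.

Let $Z$ be an $r\times k$ Gaussian matrix with $d=r-k+1\ge1$. For $t\ge1$,
\begin{equation}\label{wish}
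\begin{split}
\Pb\{\lambda_1(Z^HZ)>Crt\}&\le t^{-r},\\
\Pb\{\lambda_k(Z^HZ)<d^2/(Crt)\}&\le t^{-d}.
\end{split}
\end{equation}
The first bound is standard \cite[Sec.~4.4]{Ver}. For the second we follow \cite{Edel}. The eigenvalues have joint density proportional to $\prod_i\lambda_i^{r-k}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$, with normalizing constant $z_{k,r}=\prod_{j=1}^kj!\,(r-j)!$. Since $(\lambda_i-y)^2\le\lambda_i^2$ for $\lambda_i\ge y\ge0$, the density of the smallest eigenvalue at $y$ is at most
\[
k\,\frac{z_{k-1,r+1}}{z_{k,r}}\,y^{d-1}\le\frac{r^dy^{d-1}}{d!\,(d-1)!}.
\]
Integrating and using $d!\ge(d/3)^d$ gives the bound.

Call a variable $\xi$, indexed by $u$, \emph{controlled} if $\E(\xi-C)_+\le Cu^{-1/2}$. A sum of boundedly many controlled variables is controlled, whatever their dependence. By (\ref{wish}), if $r\ge u$ and $k\le(1-c)r$, then $\log(\lambda_1/r)$, $\log(r/\lambda_k)$ and $\log\kappa(Z^HZ)$ are controlled. Below, $\xi$ denotes a controlled variable that may change from line to line.

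\subsection{The Map $\cT$}
For the moment, omit the weight $w_a$ from the current operation. Let $\Omega$ have size $a$ and eigenvalues $\lambda_i$. Let $\mathcal E$ be the span of its first $k$ eigenvectors. Put $H_l=G_l[a,b]$, and let $s_-$ and $s_+$ be the extreme eigenvalues of $H_1^HH_1+H_2^HH_2$. This is the Gram matrix of a $2a\times b$ Gaussian matrix. From (\ref{T}),
\begin{equation}\label{sand}
s_-\lambda_aI\preceq S\preceq s_+\lambda_1I .
\end{equation}
Hence
\begin{equation}\label{T1}
\kappa(\cT_b\Omega)\le(s_+/s_-)\,\kappa(\Omega).
\end{equation}
The vectors $y$ with $H_1y\perp\mathcal E$ and $H_2y\perp\mathcal E$ form a space of dimension at least $b-2k$. On this space, $y^HSy\le s_+\lambda_k\|y\|^2$. For $b>2k$, the min-max principle and (\ref{sand}) give
\begin{equation}\label{T2}
\frac{\lambda_1(\cT_b\Omega)}{\lambda_{b-2k}(\cT_b\Omega)}\le\frac{s_+}{s_-}\,\frac{\lambda_k}{\lambda_a}.
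\end{equation}

\subsection{The Map $\cD$}
Let $(a,b,k)$ be $(9u,17u,4u)$ or $(14u,27u,6u)$. Suppose that $\Omega$ depends only on the first $a$ rows of $G_1$ and $G_2$. We claim that
\begin{equation}\label{D1}
\log\kappa(\cD_b\Omega)\le\log(\lambda_1/\lambda_k)+\xi .
\end{equation}

Consider the space
\[
\mathcal K=\{y=(y_1,y_2)\in\mathbb C^{2b}:H_1y_1+H_2y_2=0\},
\]
of dimension $2b-a$, and the quadratic form
\[
Q(y)=\sum_{j=1}^2y_j^HSy_j=\sum_{j,l=1}^2(H_ly_j)^H\Omega(H_ly_j).
\]
On $\mathcal K$, impose the three conditions $H_1y_1,\,H_1y_2,\,H_2y_1\in\mathcal E$. The fourth vector $H_2y_2=-H_1y_1$ then lies in $\mathcal E$ as well. Thus $Q(y)\ge\lambda_ks_-\|y\|^2$ on a subspace of $\mathcal K$ of dimension at least
\[
h=2b-a-3(a-k).
\]
In the two cases, $h=10u>9u=a$ and $h=16u>14u=a$. By the min-max principle, $Q$ restricted to $\mathcal K$ has $h$ eigenvalues that are at least $\lambda_ks_-$. Let $\Pi$ be the orthogonal projection onto the span of $h$ corresponding eigenvectors. Then
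\begin{equation}\label{Q}
\lambda_ks_-\|\Pi y\|^2\le Q(y)\le\lambda_1s_+\|y\|^2,\qquad y\in\mathcal K .
\end{equation}

Both $\mathcal K$ and $\Pi$ are determined by the first $a$ rows. The null space in (\ref{D}) is cut out of $\mathcal K$ by $2(b-a)$ further independent Gaussian rows. Given the first $a$ rows, it is therefore a uniformly distributed $a$-dimensional subspace of $\mathcal K$.

Choose an orthonormal basis matrix $U$ of this null space, with halves $N_1,N_2$, and put $\chi=\lambda_a(U^H\Pi U)$. Represent the uniform subspace as the range of a $(2b-a)\times a$ Gaussian matrix $Z$, in coordinates where $\Pi$ keeps the first $h$ entries. If $Z'=Z[h,a]$, then
\[
\chi\ge\lambda_a(Z'^HZ')/\lambda_1(Z^HZ).
\]
Since $h/a\ge10/9$, the variable $\log(1/\chi)$ is controlled. So is $\log(s_+/s_-)$, since $2a/b\ge28/27$. By (\ref{Q}),
\begin{equation}\label{M}
\log\kappa(M)\le\log(\lambda_1/\lambda_k)+\xi .
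\end{equation}

Next, (\ref{D}) gives $\kappa(\cD_b\Omega)\le\kappa(M)\,\kappa(\sum_lN_lN_l^H)$. Unconditionally, the null space is uniform in $\mathbb C^{2b}$. Hence $\sum_lN_lN_l^H$ is distributed as $\sum_lV_l(V^HV)^{-1}V_l^H$, where $V$ is a $2b\times a$ Gaussian matrix with halves $V_1,V_2$. The condition number of this matrix is at most
\[
\kappa(V^HV)\,\kappa(V_1V_1^H+V_2V_2^H).
\]
The matrix $[V_1\ V_2]^H$ is Gaussian of size $2a\times b$, so both logarithms are controlled. Together with (\ref{M}), this proves (\ref{D1}).

\subsection{Contraction}
Now let $\lambda_i=\lambda_i(\Omega_u)$. By (\ref{meas}), the bound (\ref{D1}) applies to $\Omega_u$. Combining it with (\ref{T1}) gives
\[
\log\kappa\big(\cT'_{27u}\cD_{17u}\Omega_u\big)\le\log(\lambda_1/\lambda_{4u})+\xi .
\]
By (\ref{meas}) again, $\Theta=\cT_{14u}\Omega_u$ depends only on the first $14u$ columns. Apply (\ref{D1}) to $\Theta$ and the pair $(G_1^H,G_2^H)$ with $k=6u$. Then apply (\ref{T2}) with $b=14u$ and $k=4u$. This yields
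\begin{align*}
\log\kappa(\cD'_{27u}\Theta)&\le\log\big(\lambda_1(\Theta)/\lambda_{6u}(\Theta)\big)+\xi\\
&\le\log(\lambda_{4u}/\lambda_{9u})+\xi .
\end{align*}
Adding the two bounds and using (\ref{gm}), we obtain
\begin{equation}\label{half}
\log\kappa(\Omega_{3u})\le\tfrac12\log\kappa(\Omega_u)+\xi .
\end{equation}

We now restore the weight. Let $\omega=\max(w_a,1/w_a)$. Replacing $G_2$ by $w_aG_2$ replaces $N_2$ by $N_2/w_a$. For a fixed input, $S$, $M$ and $\cD_b(\Omega)$ therefore change in the matrix order by factors of at most $\omega^2$, $\omega^4$ and $\omega^6$, in either direction. Both maps reverse the order and are homogeneous of degree $-1$. Hence the logarithm of the condition number after one operation changes by at most $C\log\omega$.

The variable $|\det G_l[a]|^2$ is a product of independent Gamma variables with shapes $1,\dots,a$ \cite{Good}. The logarithm of each has variance at most $\pi^2/6$, so $\E(\log w_a)^2\le1/a$. Thus $C\log\omega$ is controlled for $a=9u$, and (\ref{half}) holds for the actual recursion.

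Let $C_1$ be a constant that controls $\xi$ in (\ref{half}), and put $\Delta_u=\E(\log\kappa(\Omega_u)-2C_1)_+$. Then
\[
\Delta_{3u}\le\Delta_u/2+C_1u^{-1/2}.
\]
By (\ref{wish}) and (\ref{T1}), $\Delta_1$ is finite. Since $\sqrt3/2<1$, it follows that $\Delta_u\le Cu^{-1/2}$. The final growth consists of boundedly many steps with input size $a\ge9u$ and output size at most $5a/3$. By (\ref{T1}), it adds a controlled term. Since $p<57u$, the proposition follows for $m\ge14$. For the finitely many remaining $p$, (\ref{wish}) and (\ref{T1}) show that $\E\log\kappa(\widehat A,A)$ is finite.

\section{Proof of Proposition \ref{P2}}\label{A2}
If $p=1$, set $\widehat A=1$ throughout. For $n<16$, use the TSKE and $\widehat\tau_l=|Y_l[1]|^2$. Tightness follows from Proposition \ref{P1}. The last column is not used, since $\lfloor3p/4\rfloor\le q-1$. From now on let $n\ge16$.

\emph{Textures.} Put $r=\lfloor\sqrt n\rfloor-1$, so that $3\le r\le q-1$. Let $y_l=Y_l[1,r]$ and $g_l=G_l[1,r]$, both row vectors. Fix $r$ disjoint groups of $r-1$ indices in $\{2,\dots,n\}$. For group $i$, choose $z_i\ne0$ with $y_lz_i=0$ for every $l$ in the group. Define $\log\widehat\tau_l$ as the average of $\log(|y_lz_i|^2/|y_1z_i|^2)$ over the groups that do not contain $l$. In particular, $\widehat\tau_1=1$.

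The line spanned by $T_B[r]^Hz_i$ is uniformly distributed and depends only on the $g_l$ of group $i$. Hence, for $l\ge2$,
\[
\log\frac{\widehat\tau_l\tau_1}{\tau_l}=\log\frac{\|g_l\|^2}{\|g_1\|^2}+\operatorname*{avg}_i\,(\log b_{il}-\log b_{i1}),
\]
where $b_{il}$ is the squared cosine between this line and $g_l^H$. Given $g_1$ and $g_l$, the pairs $(b_{il},b_{i1})$ in the average are independent, and both marginals are $\mathrm{Beta}(1,r-1)$. The summands are thus centered. Their eighth moments are bounded, because the density of $rb_{il}$ at $t$ is at most $\exp(-t/3)$. The average therefore has eighth moment $\mathcal O(r^{-4})$. So has $\log(\|g_l\|^2/r)$, since $\|g_l\|^2$ is Gamma with shape $r$. A union bound gives, for all $t>0$,
\begin{equation}\label{tex}
\Pb\Big\{\max_l\Big|\log\frac{\widehat\tau_l\tau_1}{\tau_l}\Big|>t\Big\}\le\frac{Cn}{r^4t^8}\le\frac{C}{nt^8}.
\end{equation}

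\emph{The smaller factor.} Let $p\ge2$. Obtain an estimate $\widehat B_0$ of $B[p-1]$ by applying the TSKE to $(Y_1^H,Y_2^H)$, with $\widehat B_0=1$ if $p=2$. Set
\[
\widehat A=\sum_{l=3}^n\widehat\tau_l^{-1}\,Y_l[p,p-1]\,\widehat B_0^{-1}\,Y_l[p,p-1]^H .
\]
All these estimates are equivariant and avoid the last column. By (\ref{tex}), it suffices to prove the two assertions for the condition number of
\[
\Sigma=\sum_{l=3}^nG_l[p,p-1]\,\Theta\,G_l[p,p-1]^H,
\]
where $\Theta$ is the whitened form of $\widehat B_0^{-1}$. The matrix $\Theta$ is independent of $G_3,\dots,G_n$, and $\kappa(\Theta)$ is tight.

Put $j=(n-2)(p-1)\ge7p$. Then $\kappa(\Sigma)\le\kappa(\Theta)\kappa(Z^HZ)$ for a $j\times p$ Gaussian matrix $Z$. By (\ref{wish}), this proves tightness.

Given $\Theta$, the mean of $\Sigma$ is a multiple of $I$. For a unit vector $y$, the form $y^H\Sigma y$ is a weighted sum of $j$ independent exponential variables, and the ratio of any two weights is at most $\kappa(\Theta)$. Apply Bernstein's inequality and a $1/4$-net of the sphere \cite{Ver}. For $\epsilon\in(0,1)$, the conditional probability that $\Sigma$ differs from its mean by more than $\epsilon$ in relative operator norm is at most
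\[
2\cdot9^{2p}\exp\{-c\,\epsilon^2j/\kappa(\Theta)\}.
\]
Since $j\ge(n-2)p/2$, this tends to $0$ in probability, uniformly in $p$.

\section{Proof of Proposition \ref{P3}}\label{A3}
Let $z\sim\mathcal{CN}(0,I_{q-1})$ be independent of $G$. For $K\ge q-1$, the variable
\[
\eta_0=\big(1+z^H(G^HG)^{-1}z\big)^{-1}
\]
has the $\mathrm{Beta}(K-q+2,q-1)$ distribution \cite{RMB}. Hence $\E\eta_0=\bar\eta$ and $\E\eta_0^2\le2\bar\eta^2$.

\emph{Converse.} Consider the submodel
\begin{equation}\label{sub}
A=I,\qquad\tau_l=1,\qquad T_B^H=\begin{bmatrix}I&\beta\\0&\sigma\end{bmatrix}.
\end{equation}
In it, $X_-=G$ and $x=G\beta+\sigma(g+\theta e)$. Take $\sigma=1$ and $\theta=0$.

A filter applies a weight vector to each row of a snapshot. The rows are independent and only the last contains the target, so the other weights can only lower $\eta$. If $\eta>0$, scale the last weight to the form $(-\widehat\beta^T,1)^T$. Then $\eta\le(1+\|\widehat\beta-\beta\|^2)^{-1}$.

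Give $\beta$ the prior $\mathcal{CN}(0,\varsigma I)$. Its posterior is Gaussian with covariance $(G^HG+I/\varsigma)^{-1}$. By Anderson's inequality \cite{And}, a ball of given radius has the largest posterior probability when it is centered at the posterior mean. Therefore
\[
\eta^\star\le\E\big(1+z^H(G^HG+I/\varsigma)^{-1}z\big)^{-1}.
\]
As $\varsigma\to\infty$, the right side tends to $\E\eta_0$ if $K\ge q-1$, and to $0$ otherwise.

\emph{Achievability.} Let $K\ge q-1$ and $L\le q^2$. For the filter (\ref{filter}), $\eta$ is the product of a row factor and a column factor. For any $\Phi\succ0$ and any unit vector $y$,
\begin{equation}\label{kant}
(y^H\Phi y)^2/(y^H\Phi^2y)\ge1/\kappa(\Phi).
\end{equation}
So the row factor is at least $1/\kappa(\widehat A,A)\ge1/\kappa_0$. By (\ref{stack}), the column factor is $(1+\|\varepsilon\|^2)^{-1}$, where $\varepsilon=(G^H\widetilde WG)^{-1}G^H\widetilde Wg$. Given $G$, this vector is centered Gaussian with covariance
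\[
(G^H\widetilde WG)^{-1}G^H\widetilde W^2G\,(G^H\widetilde WG)^{-1}\preceq\kappa_0(G^HG)^{-1}.
\]
By the Cauchy--Schwarz inequality, for every $t\geq1$,
\[
\E\eta\ge\E[\eta_0/\kappa_0^2]\ge t^{-2}\Big(1-\sqrt{2\,\Pb\{\kappa_0>t\}}\Big)\bar\eta .
\]
Proposition \ref{P2} now gives both lower bounds for $L\le q^2$.

If $L>q^2$, keeping $q^2$ snapshots gives a value of $\bar\eta$ that is at least $1-1/q$. This proves $\eta^\star\ge c\bar\eta$ in general. It also proves the last assertion along every sequence with $L,q\to\infty$. Any other sequence with $L\to\infty$ has a subsequence on which $p$ and $q$ are fixed. There, Tyler's estimator is consistent up to scale, affine equivariant and unaffected by the textures \cite{Tyler,Ollila}. Hence $\eta^\star\to1$ along that subsequence, which proves uniformity.

\section{Proof of Proposition \ref{P4}}\label{A4}
\emph{Achievability.} We may assume $L\le q^2$, because $q^2$ snapshots already give $K\ge2q$. In the notation of (\ref{J}), let $S^{(i)}=\sum_{k\ge i}f_kf_k^H$. The form $y^HS^{(i)}y$ is the minimum of $y^HSy$ over the first $i-1$ coordinates of $y$, so it is increasing in $S$. The weights in (\ref{J}) increase with $i$, so $\cJ(S)$ is a positive combination of the $S^{(i)}$. Thus $\cJ$ is increasing and homogeneous. It also commutes with congruence by $T_B$. It follows that
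\[
\kappa(\widehat R,R)\le\kappa_0^2\,\kappa(\cJ(S)),\qquad S=[G\ \ g]^H[G\ \ g].
\]

Let $d=K-q+1$ and $m_j=2^jd$. For each $j\ge0$ with $m_j\le K$, group the indices $i$ with $m_j\le K-i+1<2m_j$.

By Bartlett's decomposition \cite{Good}, the nonzero block of $S^{(i)}$ is Wishart with $K-i+1$ degrees of freedom. Using (\ref{wish}) for the first index of each group,
\[
\E\|\cJ(S)\|\le C\sum_jm_j^{-3/2}m_j\le Cd^{-1/2}.
\]

Let $\phi_i$ be the rows of the inverse Cholesky factor. Then $\cJ(S)^{-1}=\sum_i(K-i+1)^{3/2}\phi_i^H\phi_i$, and $\sum_{i\le k}\phi_i^H\phi_i$ is $S[k]^{-1}$ padded with zeros. The last index of group $j$ is $k=K+1-m_j$. For this $k$, (\ref{wish}) gives $\E\|S[k]^{-1}\|^{1/2}\le C\sqrt K/m_j$. Hence
\[
\E\|\cJ(S)^{-1}\|^{1/2}\le C\sum_jm_j^{3/4}\frac{\sqrt K}{m_j}\le C\sqrt K\,d^{-1/4}.
\]
Markov's inequality shows that $(d/K)\,\kappa(\cJ(S))$ is tight, which proves the upper bound.

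\emph{Lower bound.} Suppose that an estimator attains the level $t$. By (\ref{kant}), the filter $\widehat R^{-1}s$ has $\E\eta\ge(1-\delta)/t$. Appendix \ref{A3} gives $(1-\delta)/t\le\bar\eta\le2d/K$.

\emph{Impossibility.} In the submodel (\ref{sub}), let $\beta\sim\mathcal{CN}(0,\varsigma I)$. Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $G$. Given $G$, adding a fixed vector of that range to $G\beta$ changes its law by $o(1)$ in total variation as $\varsigma\to\infty$. By dominated convergence, for any fixed prior on $(\sigma,\theta)$, the law of $X$ is within $o(1)$ of the law of
\begin{equation}\label{flat}
[\,G\ \ \ G\beta+\sigma P(g+\theta e)\,].
\end{equation}
If $K<q$, then $P=0$ and (\ref{flat}) does not depend on $\sigma$.

For $\Phi\succ0$ of size $k\ge2$, put $\varphi(\Phi)=\Phi_{11}(\Phi^{-1})_{kk}$. If $\kappa(\widehat\Phi,\Phi)\le t$, then $\varphi(\widehat\Phi)/\varphi(\Phi)\in[1/t,t]$. The matrix $B^T$ is a principal submatrix of $R$, and $\varphi(B^T)=\sigma^{-2}$. An estimator attaining the level $t$ therefore locates $\sigma^2$ within a factor $t$, with probability at least $1-\delta$. Choose more than $1/(1-\delta)$ values of $\sigma$ for which these intervals are disjoint. Their laws of $X$ merge as $\varsigma\to\infty$, which is a contradiction.

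The remaining case is $L=1$ and $p=q$. Take $\tau_1=1$ and
\[
T_A=\begin{bmatrix}I&0\\\beta_1^H&\sigma\end{bmatrix},\qquad T_B=\begin{bmatrix}I&0\\\beta_2^H&1/\sigma\end{bmatrix},
\]
with independent $\beta_1,\beta_2\sim\mathcal{CN}(0,\varsigma I)$. Partition $G_1$ accordingly into blocks $Z_{ij}$. The snapshot is equivalent to its leading block $Z_{11}$, its two off-diagonal blocks
\[
Z_{11}\beta_2+Z_{12}/\sigma,\qquad\beta_1^HZ_{11}+\sigma Z_{21},
\]
and its determinant, which equals $\det G_1$. Conditioning on $G_1$ shows as before that the laws for different $\sigma$ merge. Here $A$ is a principal submatrix of $R$ and $\varphi(A)=\sigma^{-2}$, so the same contradiction follows.

\section{Proof of Proposition \ref{P5}}\label{A5}
Let $P$ be as in (\ref{flat}), and put $d=K-q+1$ and $\mu_0=\|Pe\|^2$. For $d\ge2$, the range of $P$ is a uniform $d$-dimensional subspace, so $\mu_0\sim\mathrm{Beta}(d,q-1)$. Hence
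\begin{equation}\label{mu}
\E\mu_0=d/K,\qquad\E\mu_0^{-1}\le2K/d,
\end{equation}
and $K\mu_0/d\to1$ in probability as $d\to\infty$.

\emph{Achievability.} Let $d\ge2$, which implies $n\ge2$. We may assume $n\le q^2$, because with $q^2$ snapshots $K/(K-q)\le q/(q-1)$ and $K-q\ge q^2-q$.

We have
\[
y^HW_\perp y=\min_b\,(y-X_-b)^HW(y-X_-b).
\]
Also, $\bar Te$ is a multiple of $e$. By (\ref{stack}), $\Lambda$ is therefore unchanged when $(X_-,x,W)$ is replaced by $(G,g+\theta e,\widetilde W)$. So its null distribution depends only on $(p,q,L)$. Take its $(1-P_{fa})$-quantile as the threshold.

Scale $\widetilde W$ so that $I\preceq\widetilde W\preceq\kappa_0I$. Then $P\preceq\widetilde W_\perp\preceq\kappa_0P$, and
\[
\Lambda=|\theta\sqrt\mu+\zeta|^2/V,
\]
where $\mu=e^H\widetilde W_\perp e$, $\zeta=e^H\widetilde W_\perp g/\sqrt\mu$, and
\[
V=\frac1{d-1}\min_{t\in\mathbb C}\,(g-te)^H\widetilde W_\perp(g-te).
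\]
These quantities satisfy the following bounds:
\begin{itemize}
\item $\mu_0\le\mu\le\kappa_0\mu_0$.
\item Given $G$, the variable $\zeta$ is centered complex Gaussian with variance in $[1,\kappa_0]$.
\item $\Gamma\le(d-1)V\le\kappa_0\Gamma$, where $\Gamma=\min_t\|P(g-te)\|^2$ is Gamma with shape $d-1$.
\end{itemize}
By Proposition \ref{P2} and (\ref{mu}), the variables $|\zeta|$, $V$, $1/V$ and $d/(K\mu)$ are tight. The threshold is thus bounded in terms of $P_{fa}$. The detection probability is at least $P_d$ once $|\theta|^2d/K$ exceeds a constant that depends only on $P_{fa}$ and $P_d$.

In the stated limit, $\kappa_0$, $V$ and $K\mu/d$ tend to $1$ in probability. The threshold tends to $-\log P_{fa}$. For any $t>\gamma_0$, the detection probability is at least $\psi(P_{fa},t)-o(1)$, uniformly over $|\theta|^2\ge tK/d$. Since $\psi(P_{fa},t)>P_d$, this proves both upper bounds.

\emph{Converse.} Use the submodel (\ref{sub}), and let $\theta$ have modulus $\sqrt\gamma$ and uniform phase. By (\ref{flat}), every test can be reproduced from $(G,\sigma P(g+\theta e))$ and independent randomness, with arbitrarily small changes in its average error probabilities.

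If $K<q$, this observation does not depend on $\theta$. If $K=q$, it reduces, given $G$, to a scalar with uniform phase under both hypotheses. Let $\log\sigma$ be uniform on an interval whose length tends to infinity. The two laws of the logarithm of the modulus then merge in total variation. In both cases $P_d>P_{fa}$ is impossible.

If $K>q$, take $\sigma=1$. For each value of $\theta$, the Kullback--Leibler divergence from the null hypothesis is $\gamma\,\E\mu_0$. Pinsker's inequality gives
\[
P_d-P_{fa}\le\sqrt{\gamma d/(2K)}.
\]
Since $d\le2(K-q)$, the finite-sample lower bound follows.

Finally, by the Neyman--Pearson lemma, a test of conditional level $a$ given $G$ has conditional power at most $\psi(a,\gamma\mu_0)$. The function $\psi$ is continuous, concave in $a$, and increasing in both arguments. For every $\epsilon>0$, Jensen's inequality gives
\[
P_d\le\psi\big(P_{fa},(1+\epsilon)\gamma d/K\big)+\Pb\{K\mu_0/d>1+\epsilon\}.
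\]
Letting $d\to\infty$ and then $\epsilon\to0$ yields $\liminf\gamma^\star d/K\ge\gamma_0$.

\section{Proof of Proposition \ref{P6}}\label{A6}
Let the largest factor index the columns, and let $A$ be the product of the others. The converses based on (\ref{sub}) remain valid, since $A=I$ belongs to the model. The achievability proofs use $p\le q$ and $n\ge2$ only through Proposition \ref{P2}, and the texture estimates of Appendix \ref{A2} are unchanged. It therefore suffices to estimate each factor of $A$ equivariantly, with tight error, from the first $q-1$ columns of one snapshot.

Consider a factor of size $a\le q$ with Cholesky factor $T$. Keep the first two indices of another factor of $A$, and the first index of all remaining ones. This gives two $a\times(q-1)$ matrices
\[
Z_i=\sum_{j=1}^2\Xi_{ij}\,T\,G_j\,T_B[q-1]^H,\qquad i=1,2,
\]
where $G_1,G_2$ are independent Gaussian matrices and $\Xi$ is unknown and invertible.

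For $z\in\mathbb C^2$, put $Z(z)=z^{(1)}Z_1+z^{(2)}Z_2$. The equation $Z(z)[1]=0$ defines one line in $\mathbb C^2$, and $\det Z(z)[2]=0$ defines two more. The three lines are distinct. Choose nonzero vectors $z_0,z_1,z_2$ on them whose sum is zero. They are unique up to a common scalar. Choose $F$ with $FF^H=\sum_iz_iz_i^H$, and replace the pair $(Z_j)$ by $(\sum_iF_{ij}Z_i)$.

In whitened coordinates the new pair is $(\sum_i\Psi_{ij}G_i)$, with $\Psi=\Xi^TF$. The vectors $\Xi^Tz_i$ result from the same construction applied to $(G_1,G_2)$. Hence, after scaling to $|\det\Psi|=1$, the matrix $\Psi\Psi^H$ is a fixed function of $G_1[2]$ and $G_2[2]$.

Run the TSKE on the new pair with all weights $w_a$ equal to $1$. The maps (\ref{T}) and (\ref{D}) depend on $\Psi$ only through $\Psi\Psi^H$. The output is therefore equivariant, and (\ref{meas}) still holds. The null space basis is multiplied by $\Psi^{-1}\otimes I$, so the comparison following (\ref{half}) applies with $\omega=\|\Psi\|=\|\Psi^{-1}\|$. Thus (\ref{half}) holds with an additional term $C\log\omega$, whose distribution does not depend on any dimension. These terms accumulate with geometric weights, and the two growth phases add at most $C\log\omega$ more. The final error is tight. The Kronecker product of the $\nu-1$ estimates is the required $\widehat A$.

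\end{document}
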